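\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Analyzable SGD}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{An Arbitrarily Small Positive Distribution Shift\\ Makes Every Circuit Learnable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medvedev et al.\ (2026) proved that polynomial-size circuits are tractably learnable when the training distribution may depend on the target. Their training distribution puts half its mass on planted inputs that may never occur at test time. We show that it suffices to multiply each test probability by a factor in $[1-\delta,1+\delta]$. For any class of efficiently evaluable $b$-bit hypotheses on $d$ inputs, any test distribution and any labeling rule, such a reweighting lets one fixed polynomial-time learner reach excess error $\eps$ from $O(b/(\delta^2\eps)+\log(bd)/\eps^2)$ examples. The second term disappears when labels are deterministic. The first is optimal for polynomial-time learners if exponentially secure pseudorandom functions exist. SGD on a specially built network attains the same bound. For test distributions with at least logarithmic collision entropy, a small reweighting also teaches any circuit to a Gaussian-initialized sine residual network in one SGD step, provided the reweighting may depend on the initialization.
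\end{abstract}

\section{Introduction}

We want a classifier with small error on a \emph{test distribution} $\cD$ over $\cX=\{\pm1\}^d$, and we may train it on i.i.d.\ examples from a different \emph{training distribution} $\cD'$. Under both, the label $y\in\{\pm1\}$ of an input $x$ is drawn from the same conditional law $f$. Write $L_{\cD,f}(h)=\Pr_{(x,y)\sim(\cD,f)}[h(x)\ne y]$ and $L_{\cD,f}(\cH)=\min_{h\in\cH}L_{\cD,f}(h)$.

Medvedev, Attias, Cornacchia, Misiakiewicz, Vardi and Srebro \cite{MAC} study when such a \emph{positive distribution shift} (PDS) makes learning tractable. In their f-PDS model, the learner is fixed first, and $\cD'$ is then chosen with knowledge of $\cD$ and $f$. Their universality theorem \cite[Theorem 3.2]{MAC} states that circuits and finite-precision networks of size $s$ are f-PDS learnable under label noise. The learner is SGD on a specially built network, and it uses $\poly(d,s,1/\eps)$ examples and time.

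Their proof spells out the circuit in the frequencies of planted inputs, as does a related construction of P\'erez-Guijarro \cite{PG}. Someone who only selects data from a pool drawn from $\cD$ cannot do this, since the planted inputs may have probability zero. We ask how small the shift can be, and what it costs to make it small.

\begin{definition}[f-PDS Learning with Shift $\delta$]\label{def:small}
A distribution $\cD'$ is a \emph{$\delta$-reweighting} of $\cD$ if
\[
(1-\delta)\cD(x)\le\cD'(x)\le(1+\delta)\cD(x)\qquad\text{for all }x\in\cX.
\]
An algorithm $A$ \emph{f-PDS learns $\cH$ with shift $\delta$} and sample size $m(\eps)$ if, for every $\cD$ and every $f$, there is a $\delta$-reweighting $\cD'$ of $\cD$ such that for all $\eps\in(0,1)$,
\[
\E_{S\sim(\cD',f)^{m(\eps)}}\big[L_{\cD,f}(A(S))\big]\le L_{\cD,f}(\cH)+\eps .
\]
\end{definition}

This is \cite[Definition 3.1]{MAC} with one added constraint on $\cD'$. The learner does not know $\cD$, and one $\cD'$ must serve for all $\eps$. A $\delta$-reweighting can be sampled by drawing from $\cD$ and discarding each example with probability at most $2\delta$. We call whoever chooses $\cD'$ the \emph{teacher}.

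Our main result is that universality holds for every $\delta>0$, at a cost of $1/\delta^2$ in the sample size (Section~\ref{sec:main}). We then give a version for a randomly initialized network (Section~\ref{sec:random}) and a matching conditional lower bound (Section~\ref{sec:lower}). Further related work and all proofs are in the appendices.

\paragraph{Hypothesis classes.}
A class $\cH=\{h_w:w\in\{0,1\}^b\}$ is \emph{$b$-succinct} if $h_w(x)$ can be computed from $(w,x)$ in time $\poly(b,d)$. We assume $b\ge\log_2(2d)$. Circuits with $s$ AND, OR and NOT gates of fan-in at most two have $b=O(s\log(s+d))$. Networks with $s$ edges and polylogarithmic precision have $b=s\cdot\mathrm{polylog}(s+d)$.

\paragraph{Noise.}
We make no realizability assumption. Let $\mu(x)=\E[y\mid x]$ and $\kappa=\min_{x\in\mathrm{supp}\,\cD}|\mu(x)|$. Deterministic labels have $\kappa=1$, label noise of rate $\eta$ has $\kappa=1-2\eta$, and in general $\kappa$ may be $0$.

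\section{Warm-Up: Reweighting the Uniform Distribution}

Suppose the learner knows that $\cD$ is uniform. Encode the description of the best hypothesis $h^*\in\cH$ as a word $c\in\{\pm1\}^N$ of an error-correcting code, with $N=O(b)$. Split the cube into $N$ pairs of equal cells, and multiply the two cells of pair $j$ by $1+\delta c_j$ and $1-\delta c_j$. From $O(b/\delta^2)$ examples the learner reads most of the signs $c_j$ correctly, and the code repairs the rest.

Three things go wrong when $\cD$ is arbitrary and unknown.

First, the learner has no baseline, so it cannot tell whether a cell was made heavier or lighter. Our teacher instead rounds the logarithm of the cell's mass to an even or odd point of a fine grid. This is the quantization index modulation of Chen and Wornell \cite{CW}.

Second, $\cD$ may leave most cells almost empty. We form the cells by hashing, and the learner tries every hash function in a small family. If $\cD$ is too concentrated for any of them, a few points carry most of its mass. The teacher covers that case by also writing $h^*(x)$ into the mass of each single point $x$.

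Third, the learner now holds many candidates and can compare them only on shifted data. With arbitrary labels, the shift can distort this comparison by order $\delta$, which may far exceed $\eps$. Our teacher therefore gives slightly more weight to the points where $h^*$ predicts the likelier label. This biases every comparison in favor of $h^*$.

\section{Every Circuit Is Easy After a Slight Reweighting}\label{sec:main}

\begin{theorem}[Succinct Classes are Agnostically f-PDS Learnable with Any Shift $\delta$]\label{thm:main}
Let $\cH$ be $b$-succinct and let $\delta\in(0,1]$. There is a deterministic algorithm $A$, running in time $\poly(b,d,1/\delta,m)$ on $m$ examples, with the following property. For every $\cD$ and $f$ there is a $\delta$-reweighting $\cD'$ of $\cD$ such that, for all $\eps\in(0,1)$ and all
\begin{equation}\label{eq:m}
m\ \ge\ C\left(\frac{b}{\delta^2\eps}+\frac{\log(2bd)}{\eps\,\max\{\eps,\delta\kappa\}}\right),
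\end{equation}
we have $\E_{S\sim(\cD',f)^m}[L_{\cD,f}(A(S))]\le L_{\cD,f}(\cH)+\eps$. Here $C$ is an absolute constant.
\end{theorem}

The output is a member of $\cH$ or a lookup table. Three cases show what the bound gives.
\begin{itemize}
\item If $\kappa\ge\delta$, and in particular for deterministic labels, $O(b/(\delta^2\eps))$ examples suffice. After one percent of the data is discarded, a polynomial-time learner thus matches the $O(b/\eps)$ guarantee that exhaustive search has in the realizable case.
\item For arbitrary labels and a given $\eps$, a shift of $\delta=\sqrt\eps$ matches the $O(b/\eps^2)$ guarantee of empirical risk minimization.
\item For fixed $\delta$, only a logarithm multiplies $1/\eps^2$. Without a shift, agnostic learning needs $\Omega(\mathrm{VC}(\cH)/\eps^2)$ examples even with unlimited time \cite{AB}.
\end{itemize}

The learner can be run by SGD with no extra examples. This gives the following strengthening of \cite[Theorem 3.2]{MAC}.

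\begin{corollary}[Circuits are f-PDS Learnable with Any Shift $\delta$ by SGD on a Non-Standard Network]\label{cor:sgd}
Let $\cH$ be the class of circuits of size $s$, or any other $b$-succinct class. For each $\delta$ and $m$ there are a feed-forward network of size $\poly(b,d,1/\delta,m)$, an initialization and a step size, none depending on $\cD$ or $f$, such that Theorem~\ref{thm:main} holds with $A$ replaced by $m$ steps of single-example SGD on the hinge loss.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\section{Slight Reweighting With a Randomly Initialized Network}\label{sec:random}

The network in Corollary~\ref{cor:sgd} is wired and initialized by hand. We now show that a small shift can also teach a network with dense layers and i.i.d.\ Gaussian weights.

\begin{algo}[One Step on a Sine Residual Network]\label{alg:sine}
Let $r_0=(x,1,0,\dots,0)\in\mathbb R^n$ and
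\[
z_\ell=W_\ell r_{\ell-1}\ \ (1\le\ell\le L),\qquad
r_\ell=r_{\ell-1}+\alpha\sin z_\ell\ \ (1\le\ell<L),\qquad
F(x;\theta)=\alpha\langle a,\sin z_L\rangle .
\]
The $P=Ln^2+n$ entries of $\theta=(W_1,\dots,W_L,a)$ are drawn i.i.d.\ from $N(0,\sigma^2)$. We take one minibatch SGD step on the hinge loss $(1-yF)_+$, with the same step size for all parameters, and call the result $\theta'$.
\end{algo}

\begin{theorem}[One SGD Step on Slightly Reweighted Data Learns Any Circuit]\label{thm:sine}
Given $d,s\ge1$ and $\eps,\delta,\gamma\in(0,1]$, let $n=d+1+6s$, $L=6s+3$ and $K=\lceil CP/(\eps\delta\gamma)\rceil$, where $C$ is a large absolute constant. Run Analyzable SGD~\ref{alg:sine} with $\alpha=K^{-2}$, $\sigma=30\sqrt{\ln K}$, step size $K^{16}$ and batch size $K^{40}$. Suppose that
\[
\textstyle\sum_x\cD(x)^2\le K^{-41}\qquad\text{and}\qquad\E_{\cD}[\mu^2]\ge\gamma .
\]
Then for every circuit $h$ of size $s$ there are $\delta$-reweightings $\cD'_\theta$ of $\cD$, one for each initialization $\theta$, with the following property. If the batch is drawn from $(\cD'_\theta,f)$, then with probability at least $1-\eps$ over $\theta$ and the batch, $\sign F(x;\theta')=h(x)$ for all $x\in\cX$.
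\end{theorem}

Taking $h$ to be the best circuit gives expected excess error at most $\eps$. The first hypothesis asks for $O(\log K)$ bits of collision entropy. The second costs nothing when $\gamma=\eps^2$: if it fails, every classifier has excess error at most $\E_\cD|\mu|\le\eps$.

The proof, in Appendix~\ref{app:sine}, shows that the phases $z_{\ell,i}(x)$ behave like independent uniform angles. The gradient under $\cD$ is then almost zero, so a tiny reweighting determines it. The exponents are not optimized.

Theorem~\ref{thm:sine} does not settle \cite[Open Question 3.3]{MAC}, which asks for universality with standard training. Our $\cD'_\theta$ depends on the sampled initialization and on $\eps$. The proof also needs a periodic activation and weights that are not scaled down by the fan-in.

\section{The Price of a Small Shift}\label{sec:lower}

Let $b\to\infty$ with $b^{\Omega(1)}\le d\le\poly(b)$, and let $k=k(b)\le b$. A $b$-succinct class is \emph{$k$-pseudorandom} if every $\poly(b)$-size family of randomized oracle circuits, for all large $b$, distinguishes $h_w$ (with $w$ uniform) from a uniformly random function with advantage at most $2^{-k}$.

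\begin{theorem}[Efficient Learners Need $\Omega(k/(\delta^2\eps))$ Examples]\label{thm:lower}
Let $\cH$ be $k$-pseudorandom and let $0<\eps\le1/16$. Let $\cD$ be the mixture with weight $8\eps$ on the uniform distribution and weight $1-8\eps$ on one point $x^\circ$. Suppose that a $\poly(b)$-time learner outputs a circuit and, for every $w$, has expected error at most $\eps$ on $(\cD,h_w)$ given $m$ noiseless examples from some distribution $\cD'_w$. Then for all large $b$:
\begin{enumerate}
\item[(i)] For uniform $w$, the unlabeled sample $X$ has mutual information $I(w;X)\ge(k-4)/2$ bits.
\item[(ii)] If every $\cD'_w$ is a $\delta$-reweighting of $\cD$, then $m\ge(k-4)/(50\,\delta^2\eps)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Exponentially secure pseudorandom functions have $k=\Omega(b)$. If they exist, the first term of \eqref{eq:m} is optimal up to a constant, jointly in $b$, $\delta$ and $\eps$. If they also have linear-size circuits, as conjectured in \cite{BIP}, the bound for circuits of size $s$ is optimal up to a factor $O(\log s)$.

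With arbitrary labels, a term $\Omega(1/\eps^2)$ is needed unconditionally once $\cH$ contains two distinct functions. A point mass has no reweighting other than itself, and learning on it amounts to finding the sign of a coin's bias.

Part (i) places no restriction on the shift. The authors of \cite{MAC} regard leaking the target through $\cD'$ as a defect of their construction. Part (i) shows that such a leak, measured by mutual information, occurs in every efficient universal f-PDS method.

\section{Summary and Open Questions}

The universality of f-PDS learning does not require planted inputs or a large shift. The table compares the guarantees.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Result & Training distribution & Learner & Examples\\
\midrule
\cite[Thm.~3.2]{MAC} & half planted inputs & SGD, special network & $\poly(d,s,1/\eps)$\\
Thm.~\ref{thm:main}, Cor.~\ref{cor:sgd} & $\delta$-reweighting & SGD, special network & $O\big(\frac b{\delta^2\eps}+\frac{\log(bd)}{\eps^2}\big)$\\
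Thm.~\ref{thm:sine} & $\delta$-reweighting, given $\theta$ & SGD, Gaussian weights & $\poly(d,s,1/\eps,1/\delta)$\\
Thm.~\ref{thm:lower} & $\delta$-reweighting & any efficient learner & $\Omega\big(\frac b{\delta^2\eps}\big)$, conditionally\\
\bottomrule
\end{tabular}
\end{center}

Three questions remain open.
\begin{itemize}
\item \emph{Does Theorem~\ref{thm:sine} hold for ReLU networks, or for a teacher who does not know the initialization?}
\item \emph{Can the factor $\log(bd)$ be removed from the $1/\eps^2$ term?}
\item \emph{Does a lower bound that is nearly linear in $b$ follow from one-way functions alone?}
\end{itemize}

\appendix

\section{Additional Related Work}

\paragraph{Helpful training distributions.}
Encoding the target in $\cD'$ is the idea of \cite{MAC,PG}. Neither work bounds the ratio $\cD'/\cD$. Lowering the weight of the planted inputs makes the shift small in total variation, but the ratio stays unbounded. Tsilivis et al.\ \cite{TJM} extend PDS to inputs that carry hints.

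\paragraph{Teaching by selection.}
Ma et al.\ \cite{Ma} let a teacher pick a subset after seeing a whole i.i.d.\ sample. They view this as a coding problem and prove faster rates for Gaussian means and one-dimensional thresholds. Trimbach and Littman \cite{TL} let a teacher withhold different examples in successive rounds. Our teacher commits to one distribution, and every example survives with probability close to one.

\paragraph{Information hiding.}
Communicating through a signal that only the sender knows is Costa's problem \cite{Co}, and our rounding step comes from \cite{CW}. Hashing combined with rejection sampling is a basic tool of steganography \cite{HLA}. There the parties share a key and the source has entropy. Theorem~\ref{thm:main} assumes neither.

\paragraph{Steering gradient descent.}
Corollary~\ref{cor:sgd} follows the simulation idea of \cite{AS,AKM}, in which SGD stores examples in the weights. Choosing data to steer a learner whose weights are known appears in \cite{Liu,Shu}. Sine activations are used in practice in \cite{Sit}.

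\paragraph{Standard arguments.}
Our validation step adapts the variance argument behind fast rates \cite{MN}. The hardness of learning pseudorandom functions goes back to \cite{Va,GGM}.

\section{Proofs for Succinct Classes}\label{app:main}

\subsection{Codes and hashing}

We use asymptotically good codes, such as those of \cite{Sp}. There are absolute constants $C_0$ and $\rho\in(0,1)$, with $1/\rho$ an integer, for which the following holds. For every $b$ there are $N\le C_0b$ and polynomial-time maps $\mathrm{Enc}:\{0,1\}^b\to\{\pm1\}^N$ and $\mathrm{Dec}:\{\pm1\}^N\to\{0,1\}^b$ such that $\mathrm{Dec}(c)=w$ whenever $c$ differs from $\mathrm{Enc}(w)$ in at most $\rho N$ places.

Let $M=16N/\rho$, and let $p$ be the least prime with $p\ge dM$. Let $\mathcal G$ be the family of maps
\[
g(x)=\Big(\big(a_1\textstyle\sum_{i=1}^dx_i\,a_2^{\,i-1}+a_3\big)\bmod p\Big)\bmod N,\qquad a_1,a_2,a_3\in\mathbb F_p,\ a_1\ne0 .
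\]
For $x\ne x'$, the two inner sums agree for fewer than $d$ values of $a_2$. When they differ, the outputs agree with probability at most $1/N$ over $(a_1,a_3)$ \cite{CaW}. Hence
\begin{equation}\label{eq:hash}
\Pr_{g\in\mathcal G}[g(x)=g(x')]\le1/N+1/M .
\end{equation}
We call the $N$ sets $g^{-1}(j)$ the \emph{cells} of $g$. Define
\[
u(t)=\sum_x\min\{\cD(x),t\}.
\]
The function $u$ is nondecreasing. The ratio $u(t)/t$ is continuous and nonincreasing. It equals $|\mathrm{supp}\,\cD|$ for small $t$ and equals $1$ at $t=1$. So if $|\mathrm{supp}\,\cD|\ge M$, there is $t_0>0$ with $u(t_0)=Mt_0$.

\begin{lemma}[Most Cells are Heavy]\label{lem:cells}
If $u(t_0)=Mt_0$ with $t_0>0$, then some $g\in\mathcal G$ has at most $\rho N/2$ cells of $\cD$-mass less than $t_0$.
\end{lemma}

\begin{proof}
The function $Q(x)=\min\{\cD(x),t_0\}/(Mt_0)$ is a probability distribution with $Q(x)\le1/M$. By \eqref{eq:hash},
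\[
\E_g\sum_j\Big(Q(g^{-1}(j))-\frac1N\Big)^2=\Pr_{g,\ x,x'\sim Q}[g(x)=g(x')]-\frac1N\le\frac2M .
\]
Fix $g$ for which the sum is at most $2/M$. At most $8N^2/M=\rho N/2$ of its cells have $Q$-mass below $1/(2N)$. Every other cell has $\cD$-mass at least $Mt_0/(2N)\ge t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $1/\delta$ is an integer, since this shrinks $\delta$ by a factor of at most two. Put $\lambda=\delta/50$.

Say that a real number \emph{encodes} a sign $c$ \emph{at spacing} $\ell$ if it equals $k\ell$ for an integer $k$ with $(-1)^k=c$. Any real number can be moved by at most $\ell$ so that it encodes a chosen sign. Define $R_\ell(v)=(-1)^k$, where $k$ is the integer nearest to $v/\ell$. Then $R_\ell$ recovers an encoded sign under any error smaller than $\ell/2$.

\paragraph{The training distribution.}
Let $h^*=h_{w^*}$ minimize $L_{\cD,f}$ over $\cH$. If $|\mathrm{supp}\,\cD|\ge M$, fix $t_0$ as above and take $g^*$ from Lemma~\ref{lem:cells}. Otherwise take any $g^*\in\mathcal G$. Starting from $\cD$, apply the following steps in order, ignoring points and cells of mass zero.
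\begin{enumerate}
\item Multiply the mass of $x$ by $e^{6\lambda}$ if $\mu(x)h^*(x)\ge0$, and by $e^{-6\lambda}$ otherwise.
\item Multiply cell $j$ of $g^*$ by a factor in $[e^{-4\lambda},e^{4\lambda}]$, so that the logarithm of its mass encodes $\mathrm{Enc}(w^*)_j$ at spacing $4\lambda$.
\item Multiply the mass of each $x$ by a factor in $[e^{-\lambda},e^{\lambda}]$, so that its logarithm encodes $h^*(x)$ at spacing $\lambda$.
\end{enumerate}
Call the resulting measure $\nu$, and set $Z=\nu(\cX)$ and $\cD'=\nu/Z$. On the support of $\cD$,
\begin{equation}\label{eq:tilt}
\frac{\nu(x)}{\cD(x)}\in
\begin{cases}[e^{\lambda},e^{11\lambda}]&\text{if }\mu(x)h^*(x)\ge0,\\ [e^{-11\lambda},e^{-\lambda}]&\text{otherwise.}\end{cases}
\end{equation}
Thus $|\ln Z|\le11\lambda$ and $\cD'/\cD\in[e^{-22\lambda},e^{22\lambda}]\subseteq[1-\delta,1+\delta]$. The quantities $Z$, $\nu/\cD$ and $\cD'/\cD$ also lie in $[1/2,2]$. The construction does not involve $\eps$ or $m$.

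\paragraph{The learner.}
Split the data into three independent samples of size $m'=\lfloor m/3\rfloor$. Let $\hat\cD_1$ and $\hat\cD_2$ be the empirical input distributions of the first two. For each $z\in\{k\lambda/4:k\in\mathbb Z,\ |k|\le44\}$, which serves as a guess for $\ln Z$, put the following hypotheses in a list $\mathcal L$:
\begin{itemize}
\item the table $T_z(x)=R_\lambda(\ln\hat\cD_1(x)+z)$;
\item for each $g\in\mathcal G$, the hypothesis $h_{\mathrm{Dec}(c)}$, where $c_j=R_{4\lambda}(\ln\hat\cD_2(g^{-1}(j))+z)$.
\end{itemize}
An empirical mass of zero is read as $+1$. Output the member $\hat h$ of $\mathcal L$ with the fewest errors on the third sample.

The list has at most $J=89(p^3+1)=\poly(b,d)$ members. It suffices to compute logarithms to within $\lambda/16$, so the running time is polynomial.

\paragraph{Some candidate is close to $h^*$.}
Fix a guess $z$ with $|z-\ln Z|\le\lambda/8$. Call a set $B$ of positive mass \emph{well estimated} by $\hat\cD_i$ if $|\hat\cD_i(B)/\cD'(B)-1|\le\lambda/8$. In that case, the computed value of $\ln\hat\cD_i(B)+z$ differs from $\ln\nu(B)$ by at most $\lambda/4+\lambda/8+\lambda/16<\lambda/2$. By Chebyshev's inequality,
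\begin{equation}\label{eq:cheb}
\Pr[B\text{ is not well estimated}]\le\frac{64}{\lambda^2m'\cD'(B)}\le\frac{t}{\cD(B)},\qquad\text{where } t=\frac{128}{\lambda^2m'} .
\end{equation}
If $\{x\}$ is well estimated by $\hat\cD_1$, then $T_z(x)=h^*(x)$. Therefore
\begin{equation}\label{eq:table}
\E\,\cD(T_z\ne h^*)\le\sum_x\min\{\cD(x),t\}=u(t).
\end{equation}
We claim that
\begin{equation}\label{eq:list}
\E\min_{h\in\mathcal L}\cD(h\ne h^*)\le 2Mt/\rho .
\end{equation}
If $|\mathrm{supp}\,\cD|<M$, or if $t\ge t_0$, then $u(t)\le Mt$ and the claim follows from \eqref{eq:table}.

Now suppose $t<t_0$. Step 3 changed the logarithm of each cell's mass by at most $\lambda$. A cell of $g^*$ that is well estimated by $\hat\cD_2$ is therefore read with error less than $3\lambda/2$, which is below half the spacing $4\lambda$. Its sign is read correctly.

So the pair $(z,g^*)$ decodes to $w^*$ unless more than $\rho N/2$ of the cells of $\cD$-mass at least $t_0$ are not well estimated. By \eqref{eq:cheb} and Markov's inequality, this has probability at most $2t/(\rho t_0)$. The event depends only on the second sample, while $T_z$ depends only on the first. The left side of \eqref{eq:list} is thus at most
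\[
\frac{2t}{\rho t_0}\,u(t)\le\frac{2t}{\rho t_0}\,u(t_0)=\frac{2Mt}{\rho}.
\]

\paragraph{The shift favors $h^*$.}
For a classifier $h$, define
\[
e(h)=L_{\cD,f}(h)-L_{\cD,f}(h^*),\qquad e'(h)=L_{\cD',f}(h)-L_{\cD',f}(h^*),\qquad v(h)=\cD'(h\ne h^*).
\]
We have $e(h)=\sum_{x:h(x)\ne h^*(x)}\cD(x)\mu(x)h^*(x)$, and the same formula with $\cD'$ gives $e'(h)$. By \eqref{eq:tilt} and $1-e^{-\lambda}\ge\lambda/2$,
\[
Ze'(h)-e(h)=\sum_{x:h(x)\ne h^*(x)}(\nu(x)-\cD(x))\,\mu(x)h^*(x)\ \ge\ \frac{\lambda\kappa}2\,\cD(h\ne h^*)\ \ge\ \frac{\lambda\kappa}4\,Zv(h).
\]
Put $\tau=\max\{\lambda\kappa/4,\ \eps/6\}\le1$. Since $v(h)\le1$, every $h$ satisfies
\begin{equation}\label{eq:favor}
e(h)\le Z\big(e'(h)-\tau v(h)+\eps/6\big).
\end{equation}

\paragraph{Validation.}
Condition on $\mathcal L$, and fix $h\in\mathcal L$. Under $(\cD',f)$, the variable $\xi=\mathbf 1[h(x)\ne y]-\mathbf 1[h^*(x)\ne y]$ lies in $[-1,1]$, has mean $e'(h)$, and has second moment $v(h)$. Let $\hat e(h)$ be its average over the third sample. Since $\exp(q)\le1+q+q^2$ for $|q|\le1$, we have $\E\exp(-\tau\xi)\le\exp(-\tau e'(h)+\tau^2v(h))$. Hence
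\[
\E\exp\big(\tau m'\,[e'(h)-\tau v(h)-\hat e(h)]\big)\le1 .
\]
Summing over $\mathcal L$ and applying Jensen's inequality gives
\[
\E\max_{h\in\mathcal L}\big[e'(h)-\tau v(h)-\hat e(h)\big]\le\frac{\ln J}{\tau m'} .
\]
Because $\hat h$ minimizes $\hat e$, we also have $\E\hat e(\hat h)\le\min_{h\in\mathcal L}e'(h)\le2\min_{h\in\mathcal L}\cD(h\ne h^*)$. Average over $\mathcal L$, and combine these two bounds with \eqref{eq:list} and \eqref{eq:favor}:
\[
\E\,e(\hat h)\le2\left(\frac{4Mt}{\rho}+\frac{\ln J}{\tau m'}+\frac\eps6\right).
\]
Here $Mt=O(b/(\delta^2m'))$ and $\ln J=O(\log(2bd))$. Under \eqref{eq:m} with $C$ large, each of the three terms is at most $\eps/6$. \qed

\subsection{Proof of Corollary~\ref{cor:sgd}}

The map $(S,x)\mapsto A(S)(x)$ is computed by a Boolean circuit of polynomial size. We build a network in which SGD records $S$, and which evaluates this circuit on the record.

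The activation is $\clip(q)=\min\{\max\{q,0\},1\}$. A unit is \emph{saturated} when its preactivation lies outside $[0,1]$. It then passes no gradient to its parameters or its inputs. Any Boolean circuit can be built from units that are always saturated, using $\clip(3x_i)$ to read inputs and $\clip(5-3q-3q')$ for NAND.

Let the step size be $\beta=1/(10m)$, and let $\omega=1/(10(d+1))$. For $t\in[m]$ and $i\in\{0,\dots,d\}$, the network has the following units.
\begin{itemize}
\item A memory unit $v_{t,i}$, with no incoming edges and initial bias $1/2$.
\item Two readers $\clip(-1\pm3(v_{t,i}-1/2)/(\beta\omega))$. When $v_{t,i}-1/2\in\{0,\pm\beta\omega\}$, they are saturated and identify this value.
\item A bit $e_{t,i}$, computed by saturated logic. It equals $1$ exactly when $t$ is the first index with $v_{t,0}=1/2$, and either $i=0$ or $x_i=1$.
\item A write unit $o_{t,i}=\clip(v_{t,i}+2e_{t,i}-2)$.
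\end{itemize}
Further saturated logic interprets slot $t$ as an example. Its label is the sign of $v_{t,0}-1/2$, and its $i$th coordinate is $1$ exactly when $v_{t,i}\ne1/2$. Empty slots are given a default example. The logic computes bits $c^+$ and $c^-=1-c^+$ that indicate the prediction of $A$ at $x$ from these examples. The output, which has no bias, is
\[
F=\tfrac12c^+-\tfrac12c^-+\omega\textstyle\sum_{t,i}o_{t,i}.
\]

We check by induction that step $t$ writes the $t$th example $(x,y)$ into slot $t$ and changes no other slot. At that step, the only unsaturated write units are the $o_{t,i}$ with $e_{t,i}=1$, and they equal $1/2$. All other write units equal $0$, so their outgoing weights get no gradient either. The output weights of $c^\pm$ move by at most $m\beta=0.1$ over the whole run. Thus $|F|\le0.65$, and the update is $\beta y\nabla F$. It adds $\beta\omega y$ to exactly those $v_{t,i}$ with $e_{t,i}=1$, which records the example.

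The incoming and outgoing parameters of the active write units move by at most $0.1$ in this step. At all later steps $e_{t,i}=0$, so their preactivations are at most $1.1-1.9<0$. This completes the induction.

After $m$ steps all write units equal $0$, and $\sign F(x)=A(S)(x)$ for every $x$. \qed

\section{Proof for the Randomly Initialized Network}\label{app:sine}

We prove Theorem~\ref{thm:sine}. All numerical inequalities below hold once $C$ is large. For any parameter values, $\|r_\ell-r_0\|_\infty\le\alpha L\le1/8$. Write $\Sigma=\|\theta\|_1$ for the sum of the absolute values of the initial parameters.

\paragraph{Gradients as functions of the phases.}
For formal phases $\phi=(\phi_1,\dots,\phi_L)\in(\mathbb R/2\pi\mathbb Z)^{L\times n}$, put $r_\ell=r_0(x)+\alpha\sum_{k\le\ell}\sin\phi_k$ and $C_\ell=\mathrm{diag}(\cos\phi_\ell)$. Index the entry $(W_\ell)_{ij}$ by $(\ell,i,j)$, and define
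\begin{align*}
\psi_{a_i}&=\alpha\sin\phi_{L,i},\qquad\qquad \psi_{(L,i,j)}=\alpha\,a_i\cos\phi_{L,i}\;r_{L-1,j},\\
\psi_{(\ell,i,j)}&=\alpha^2\big[a^\top C_LW_L(I+\alpha C_{L-1}W_{L-1})\cdots(I+\alpha C_{\ell+1}W_{\ell+1})\big]_i\cos\phi_{\ell,i}\;r_{\ell-1,j}\quad(\ell<L).
\end{align*}
By the chain rule, $\partial F/\partial\theta_p=\psi_p$ at $\phi=z(x)$. The bracket is at most $\Sigma^2e^{\alpha\Sigma}$ in absolute value. Since $\max\{q,q^2\}\le e^q$ for $q\ge0$, we get
\[
|\psi_p|\le\Psi:=2e^{2\alpha\Sigma}\qquad\text{for all }p,x,\phi .
\]
For each parameter $q$ outside $W_1$, define a test function $\tau_q$ and a number $c_q$ as follows:
\[
\begin{array}{lll}
q=a_i: & \tau_q=\sin\phi_{L,i}, & c_q=\alpha/2;\\[2pt]
q=(L,i,j): & \tau_q=\cos\phi_{L,i}\,\sin\phi_{1,j}, & c_q=\alpha^2a_i/4;\\[2pt]
q=(\ell,i,j),\ 1<\ell<L: & \tau_q=\cos\phi_{L,1}\,\cos\phi_{\ell,i}\,\sin\phi_{1,j},\quad & c_q=\alpha^3a_1(W_L)_{1i}/8 .
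\end{array}
\]

\begin{lemma}[Biorthogonality]\label{lem:bi}
Fix $\theta$ and $x$, and let $\phi$ be uniform. Then $\E_\phi\psi_p=0$ and $\E_\phi[\psi_p\tau_q]=c_q\mathbf 1[p=q]$, for every $p$ and every $q$ outside $W_1$.
\end{lemma}

\begin{proof}
Each $\psi_p$ expands into nonconstant monomials that have at most one sine or cosine from each layer. Such monomials have mean zero, and distinct ones are orthogonal.

A monomial that contains a sine can occur in only one $\psi_p$. If it has no cosine, it is $\sin\phi_{L,i}$ and $p=a_i$. Otherwise $p=(\ell,i,j)$, where $\cos\phi_{\ell,i}$ is its cosine in the lowest layer and $j$ is the coordinate of its sine.

Hence $\tau_q$ occurs only in $\psi_q$. In the three cases, its coefficient there is $\alpha$, $\alpha^2a_i$ and $\alpha^3a_1(W_L)_{1i}$, and its mean square is $1/2$, $1/4$ and $1/8$.
\end{proof}

\begin{lemma}[The True Phases Look Uniform]\label{lem:pair}
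Let $U$ be $\psi_p$ or $\psi_p\tau_q-c_q\mathbf 1[p=q]$, and let $U(x)$ be its value at $\phi=z(x)$. Then $\E_\theta U(x)^2=O(1)$, and $|\E_\theta[U(x)U(x')]|=O(K^{-54})$ for $x\ne x'$.
\end{lemma}

\begin{proof}
We have $|U|\le2\Psi$. By convexity, and since $\alpha P\sigma\le1/8$,
\[
\E\Psi^4\le16\,\E e^{8\alpha P|\theta_1|}\le32\,e^{32\alpha^2P^2\sigma^2}=O(1).
\]
This proves the first claim.

For the second we use a Gaussian estimate. Let $W$ have i.i.d.\ $N(0,\sigma^2)$ entries, let $V\ne0$ be a fixed matrix, and put $t=\sigma^2\|V\|_F^2$. The degree-$j$ Hermite component of $e^{\mathrm i\langle W,V\rangle}$ has squared norm $e^{-t}t^j/j!$. So every polynomial $Q$ of degree at most two satisfies
\begin{equation}\label{eq:hermite}
\big|\E\,Q(W)e^{\mathrm i\langle W,V\rangle}\big|\le\|Q\|_{L^2}\sqrt{e^{-t}(1+t+t^2/2)}\le2e^{-t/4}\|Q\|_{L^2}.
\end{equation}

Let $H_\ell$ be the expectation of $U(x,\phi)U(x',\phi')$ when layers $1,\dots,\ell$ of $\phi$ and $\phi'$ are the true phases of $x$ and $x'$, and the remaining phases are independent and uniform. Lemma~\ref{lem:bi} gives $H_0=0$. We must bound $H_L$.

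To compare $H_\ell$ with $H_{\ell-1}$, condition on all parameters except $W_\ell$, and on the uniform phases above layer $\ell$. This fixes the phases below layer $\ell$. The function $U$ is affine in $W_\ell$ and has trigonometric degree at most two in $\phi_\ell$. The product can therefore be written as
\[
\sum_{k,k'}Q_{k,k'}(W_\ell)\,e^{\mathrm i\langle k,\phi_\ell\rangle+\mathrm i\langle k',\phi'_\ell\rangle},
\]
where $k,k'\in\mathbb Z^n$ have $\ell_1$-norm at most two. There are at most $(2n+1)^4$ terms. Each $Q_{k,k'}$ has degree at most two and, being a Fourier coefficient, satisfies $|Q_{k,k'}|\le4\Psi^2$.

The term $k=k'=0$ contributes equally to $H_{\ell-1}$ and $H_\ell$. The other terms contribute nothing to $H_{\ell-1}$. In $H_\ell$, their exponential equals $e^{\mathrm i\langle W_\ell,V\rangle}$, where
\[
V=k\,r_{\ell-1}(x)^\top+k'\,r_{\ell-1}(x')^\top
\]
does not depend on $W_\ell$.

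Pick $i$ with $(k_i,k_i')\ne(0,0)$. The vectors $r_0(x)$ and $r_0(x')$ are linearly independent, because they are distinct and share the coordinate $1$. So $k_ir_0(x)+k_i'r_0(x')$ is a nonzero integer vector. Row $i$ of $V$ differs from it by at most $4\alpha L\le1/2$ in each entry. Hence $\|V\|_F\ge1/2$.

Apply \eqref{eq:hermite}, remove the conditioning with Jensen's inequality, and sum over terms and layers. This gives $|H_L|=O(Ln^4e^{-\sigma^2/16})$. Finally, $Ln^4\le K^2$ and $e^{-\sigma^2/16}\le K^{-56}$.
\end{proof}

\paragraph{Good initializations.}
Call $\theta$ \emph{good} if it satisfies three conditions:
\begin{enumerate}
\item[(a)] $\alpha\Sigma\le10^{-5}$.
\item[(b)] $|\theta_p|\ge1/K$ for all $p$.
\item[(c)] For all $p$ and all $q$ outside $W_1$, at the true phases,
\[
|\E_\cD[\mu\psi_p]|\le K^{-19},\qquad\big|\E_\cD\big[\mu^2(\psi_p\tau_q-c_q\mathbf 1[p=q])\big]\big|\le K^{-19}.
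\]
\end{enumerate}
Condition (a) fails with probability at most $10^5\alpha P\sigma$, by Markov's inequality. Condition (b) fails with probability at most $P/K$. By Lemma~\ref{lem:pair}, each quantity in (c) has second moment $O(\sum_x\cD(x)^2+K^{-54})=O(K^{-41})$. So (c) fails with probability $O(P^2K^{-3})$.

Altogether, $\theta$ is good with probability at least $1-\eps/2$. For other $\theta$, put $\cD'_\theta=\cD$. From now on fix a good $\theta$.

\paragraph{Target weights.}
Write $h$ with at most $3s$ NAND gates in topological order, with $+1$ meaning true and with a gate as the output. Give each gate $g$ two coordinates $g',g''>d+1$ of its own, and two consecutive layers among $3,\dots,L-1$, in order. From the current state $r$, input wire $j$ is read as $r_j$, and the output of gate $g$ is read as $r_{g''}/\alpha$. Define $\theta^*$ as follows, with all unspecified rows equal to zero.
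\begin{itemize}
\item $W_1^*=W_1$ and $W_2^*=-W_1$.
\item In the first layer of gate $g$, whose inputs are read as $A$ and $B$, row $g'$ computes $\frac\pi4(A+B)+\frac{3\pi}4r_{d+1}$. With exact values, its sine is $\mathrm{NAND}(A,B)/\sqrt2$.
\item In the second layer of $g$, row $g''$ computes $\frac{\pi}{\sqrt2}\,r_{g'}/\alpha$. With exact values this is $\pm\pi/2$, and its sine is $\mathrm{NAND}(A,B)$.
\item Row $1$ of $W_L^*$ computes $\pi/2$ times the output wire, and $a^*=(1,0,\dots,0)$.
\end{itemize}
The vector $\Delta=\theta^*-\theta$ vanishes on $W_1$. By (a), $\|\Delta\|_\infty\le4/\alpha=4K^2$.

\begin{lemma}[Robustness]\label{lem:robust}
If $\|\theta'-\theta^*\|_\infty\le K^{-2}$, then $\sign F(x;\theta')=h(x)$ for all $x$.
\end{lemma}

\begin{proof}
Consider the forward pass at $\theta'$. Each entry of $z_\ell$ is within $\zeta=2nK^{-2}$ of the corresponding entry of $W^*_\ell r_{\ell-1}$, and $L\zeta\le10^{-5}$.

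The first two layers almost cancel. Indeed, $|\sin z_{1,i}+\sin z_{2,i}|\le|z_{1,i}+z_{2,i}|\le\alpha\Sigma+2\zeta$. A zero row of $\theta^*$ contributes at most $\zeta$ to $r_i/\alpha$. So from layer $2$ on, all contributions to $r_i/\alpha$, other than its initial value and its designated write, total at most $\alpha\Sigma+L\zeta\le10^{-4}$ in absolute value.

We show by induction that every wire is read to within $0.01$ once it has been computed. This holds for input wires. Suppose it holds for both inputs of $g$. The first preactivation of $g$ is then off by at most $0.016$, so $r_{g'}/\alpha$ is off by at most $0.017$. The second preactivation is therefore within $0.04$ of its exact value $\pm\pi/2$, and its sine is off by at most $0.04^2/2$. So $r_{g''}/\alpha$ is off by less than $0.01$ at every later layer.

Finally, $F/\alpha$ is within $nK^{-2}$ of $\sin z_{L,1}$, which is within $0.02$ of $h(x)$.
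\end{proof}

\paragraph{The training distribution.}
By (b), $|c_q|\ge K^{-8}/8$. Hence $\sum_q|\Delta_q/c_q|\le32PK^{10}\le\gamma K^{11}$, where $q$ ranges over the parameters outside $W_1$. Define
\[
\Lambda(x)=1+\frac{K^{-16}\mu(x)}{\E_\cD[\mu^2]}\sum_q\frac{\Delta_q}{c_q}\,\tau_q(z(x)),\qquad Z=\E_\cD\Lambda,\qquad\cD'_\theta(x)=\frac{\Lambda(x)\cD(x)}Z .
\]
Then $|\Lambda-1|\le K^{-5}$ and $|Z-1|\le K^{-5}$, so $\cD'_\theta$ is a $\delta$-reweighting of $\cD$.

\paragraph{The gradient step.}
At initialization $|F|\le\alpha\Sigma<1$. The update to $\theta_p$ is therefore $K^{16}$ times the batch average of $y\psi_p$. Its expectation is
\[
K^{16}\,\E_{(\cD'_\theta,f)}[y\psi_p]=\frac1Z\left(K^{16}\,\E_\cD[\mu\psi_p]+\sum_q\frac{\Delta_q}{c_q}\cdot\frac{\E_\cD[\mu^2\psi_p\tau_q]}{\E_\cD[\mu^2]}\right).
\]
By (c), the expression in parentheses is within $K^{-3}+K^{-8}$ of $\Delta_p$. Dividing by $Z$ changes it by at most $10K^{-3}$.

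By (a), $|\psi_p|\le3$. Chebyshev's inequality then shows that all $P$ batch averages are within $K^{-19}$ of their means, except with probability $9P/K^2\le\eps/2$. In that event $\|\theta'-\theta^*\|_\infty\le13K^{-3}\le K^{-2}$, and Lemma~\ref{lem:robust} completes the proof. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}, and may assume $k\ge4$. Let $E$ be the event that the learner's output disagrees with $h_w$ on at most a quarter of the cube. Since $\cD$ is pointwise at least $8\eps$ times the uniform distribution, the expected error under the uniform distribution is at most $1/8$. Markov's inequality gives $\Pr[E]\ge1/2$.

\paragraph{Inputs that do not depend on the target.}
For a fixed tuple of $m$ inputs, consider the probability of $E$ when $w$ is uniform and the learner receives that tuple labeled by $h_w$. Let $q$ be the largest such probability, and let $X_0$ attain it. We show that $q\le2^{2-k}$.

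A distinguisher with $X_0$ hard-wired queries its oracle on $X_0$ and runs the learner. It then draws $R=18b$ uniform test points. It accepts if these points are distinct, lie outside $X_0$, and the learner's output errs on at most $R/3$ of them.

If the oracle is a random function, Hoeffding's inequality bounds the acceptance probability by $e^{-R/18}\le2^{-b}$. If the oracle is $h_w$ and $E$ holds, the distinguisher accepts with probability at least $1-e^{-R/72}-R(R+m)2^{-d}$. This is at least $1/2$ for large $b$. Pseudorandomness now gives $q/2\le2^{-k}+2^{-b}$, and so $q\le2^{2-k}$.

\paragraph{Part (i).}
The mutual information $I(w;X)$ is the relative entropy between the joint law of $(w,X)$ and the product of its marginals. The event $E$ has probability at least $1/2$ under the first and at most $q$ under the second. By data processing, in bits,
\[
I(w;X)\ge\tfrac12\log_2(1/q)-1\ge(k-4)/2 .
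\]

\paragraph{Part (ii).}
The $\cD$-mass outside $x^\circ$ is at most $8\eps$. Hence $\cD(x^\circ)\ge1/2$ and $|\cD'_w(x^\circ)-\cD(x^\circ)|\le8\eps\delta$. Bounding relative entropy by the $\chi^2$-divergence gives, in nats,
\[
\mathrm{KL}(\cD'_w\,\|\,\cD)\le\sum_x\frac{(\cD'_w(x)-\cD(x))^2}{\cD(x)}\le8\eps\delta^2+2(8\eps\delta)^2\le16\eps\delta^2 .
\]
Also $I(w;X)\le\E_w\mathrm{KL}((\cD'_w)^m\,\|\,\cD^m)$, which is at most $16m\eps\delta^2/\ln2\le25m\eps\delta^2$ bits. Together with part (i), this gives $m\ge(k-4)/(50\,\delta^2\eps)$. \qed

\end{document}
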